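# Optimal Switching Regret for Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switching regret when bandit learners face each other in a game that varies arbitrarily over time. Each player has $K$ actions and competes over $T$ rounds with action sequences that switch at most $S$ times, where $S$ is unknown. Zhang [Zha26] recently showed that a single learner facing an oblivious adversary can guarantee $\tilde O(\sqrt{(S+1)KT})$ for all $S$ at once. We prove that two learners cannot both have this guarantee, even if the game is zero-sum, is fixed in advance, and is played by a central controller.

We then determine the rate that replaces it. An uncoupled algorithm with a public random seed gives each of $n$ players, in any general-sum game, regret

$$\tilde O\Big(\sqrt{n(S+1)KT}+\big(\kappa nK(S+1)\big)^{1/3}T^{2/3}\Big)$$

for all $S$ with high probability. Here $\kappa\le1$ bounds the effect of the opponents on a player's loss. The exponent $1/3$ is optimal, and the case $\kappa=0$ contains the single-learner theorem. The algorithm has each player temporarily ignore the rounds in which another player experiments. A Blackwell-type correction controls the regret on those rounds.

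## 1 Introduction

A central reason to study adversarial bandits is that a learner's environment often consists of other learners. When all players have small regret, their empirical play approaches an equilibrium [HM00]. When the game itself changes, a fixed action is a weak benchmark. It is then natural to compare each player with the best action sequence that has at most $S$ switches.

If $S$ is known, this raises no new difficulty. EXP3.S [ACFS02] and its high-probability variant [Neu15] have regret $\tilde O((S+1)/\eta+\eta KT)$ at learning rate $\eta$ against any opponents, and tuning $\eta$ gives $\tilde O(\sqrt{(S+1)KT})$. In a game, however, the relevant $S$ depends on how the opponents will learn, so a player can hardly know it beforehand.

Learning without $S$ was posed as an open problem in [AGO19, FKL20], and its two extreme cases are now settled. Against an adaptive adversary, regret $B$ for comparators with few switches forces regret $\Omega(\min\{SKT/B,T\})$ for $S$ switches [MZ21]. This rules out a bound $\tilde O((S+1)^\alpha T^{1-\alpha})$ for every $\alpha>0$. Against an oblivious adversary, the optimal exponent $\alpha=1/2$ is attainable [Zha26].

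Neither result covers learning in games. The other players react to what a learner does, so they are not oblivious. They also follow a prescribed algorithm, so they need not be hostile. This raises the following question.

> *When several bandit learners play each other, what switching regret can all of them guarantee without knowing $S$?*

**Contribution.** We show that the answer lies strictly between the two known cases.

| Environment | Largest $\alpha$ with regret $\tilde O((S+1)^\alpha T^{1-\alpha})$ for all $S$ |
|---|---|
| Oblivious adversary | $1/2$ [Zha26] |
| **Other learners in a time-varying game** | **$1/3$ (this paper)** |
| Adaptive adversary | $0$ [MZ21] |

Theorem 3.1 is the upper bound stated in the abstract. Each player observes only its own loss, sends no messages, and shares only a random seed with the others. To our knowledge, it is the first such guarantee for games with bandit feedback that has any positive exponent.

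Theorem 5.1 is a lower bound for every protocol, including centralized ones. If all players have static regret at most $B$, then some player has $S$-switching regret

$$\Omega\Big(\sqrt{SKT}+\min\big\{SKT/B,\ (\kappa KS)^{1/3}T^{2/3}\big\}\Big).$$

Below the level $(\kappa KS)^{1/3}T^{2/3}$, therefore, a cooperating learner is as harmful as an adaptive adversary. The two theorems also locate the limit of the single-learner rate. It survives while $\kappa\le\sqrt{K/T}$ and fails once $\kappa$ is polynomially larger.

### 1.1 Related Works

**Switching regret with an unknown number of switches.** The closest work is [Zha26]. From it we take subroutines on dyadic intervals, their randomized rates and non-uniform prior, and the rule that doubles a main learning rate once enough credit is earned. Its analysis needs the losses and the main learner's path to be independent of the randomized rates, which fails in a game. Earlier, [QW26] separated oblivious from adaptive adversaries for deterministic losses. In the lower bound of [MZ21], the adversary withdraws an opportunity as soon as the learner explores it. In ours, the opponent is driven to such behavior by its own regret requirement.

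**Learning in time-varying games.** The papers [ZZLZ22, APFS23, DMSV23] give guarantees in terms of how much the game or its equilibria move. Crippa, Gur and Light [CGL22] study the outcomes of play under dynamic benchmarks. Under bandit feedback, [JCX+24] bound the sum of per-round equilibrium gaps by $\tilde O(N^{1/4}T^{3/4})$ when the game changes an unknown number $N$ of times. They also observe that testing one player's deviation can create a large gap for another. We measure individual regret instead, and the game may change in every round. With full information, strongly adaptive algorithms [DGS15] handle all $S$ against any opponents.

**Tools.** We use fixed share [HW98], implicit exploration [Neu15], the exploration bonus of EXP3.P [ACFS02], interval experts as in [DGS15], and Blackwell's approachability argument [Bla56].

## 2 Preliminaries and Notation

**Notation.** Write $[K]=\{1,\dots,K\}$, $e_a$ for a standard basis vector, $\mathbb 1\{\cdot\}$ for an indicator, and $z_+=\max\{z,0\}$. Squares and reciprocals of vectors are taken coordinatewise. The notation $\tilde O$ hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability. A *dyadic interval of level $h$* is a set $\{k2^h+1,\dots,(k+1)2^h\}\subseteq[T]$. Every interval is a disjoint union of dyadic intervals, at most two from each level.

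**Problem setting.** There are $n\ge2$ players with $K\ge2$ actions each. Before play, nature fixes arbitrary loss functions $G_t^i:[K]^n\to[0,1]$ for $t\in[T]$ and $i\in[n]$. In round $t$ the players simultaneously choose actions $a_t^i$. Player $i$ then observes only $o_t^i=G_t^i(a_t^i,a_t^{-i})$, where $a_t^{-i}$ lists the other players' actions.

The game has *coupling at most $\kappa$* if $|G_t^i(a,b)-G_t^i(a,b')|\le\kappa$ for all $t,i,a$ and all opponent profiles $b,b'$. Every game has coupling at most $1$. Coupling $0$ means that each player faces a separate oblivious adversary. Our algorithm is given such a bound $\kappa\in[0,1]$, and it uses public randomness that is independent of the game.

**Switching regret.** Let $\mathcal U_S$ be the set of sequences in $[K]^T$ that change value at most $S$ times. Define

$$\mathrm{Reg}_S^i=\max_{u\in\mathcal U_S}\sum_{t=1}^T\big(o_t^i-G_t^i(u_t,a_t^{-i})\big).$$

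The comparator is chosen in hindsight, against the realized play of the opponents.

## 3 Algorithm: EXP3.S with Sealed Tests

We describe the algorithm of one player and omit the index $i$.

**Algorithm intuition.** As in [Zha26], a main learner starts with a small learning rate. On each dyadic interval, a subroutine tests whether some action beats the main learner. Tests are costly, so only a random sample of intervals is tested aggressively. If the main learner has large switching regret, the sampled intervals yield a profit, called credit, which pays for a larger learning rate.

This requires the tested intervals to be representative of the others. In a game they are not. An opponent learns from the test and responds, so the advantage can disappear exactly where it is tested.

Our first device is to *seal* the tests. Public randomness announces the rounds in which a player may test at level $h$. Until the current level-$h$ interval ends, no main learner and no subroutine of a lower level uses the feedback from those rounds. The advantage being tested is then independent of how aggressively it is tested.

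Sealing leaves each player blind to part of its loss for a while. For $\kappa=1$, about $H^{2/3}$ rounds of an interval of length $H$ stay sealed until its end. Standard bounds in terms of total delay [QK15] would cost $H^{5/6}$ on this interval, while we can afford only $H^{2/3}$.

Our second device is an *anchor*, a distribution that is held fixed during the interval. In place of the unseen loss, the main learner receives the virtual loss that is worst for it relative to the anchor. The anchor later learns from the difference between the true and virtual losses.

The rate comes from balancing two requirements. To detect an average advantage $\Delta$ using a fraction $w$ of $H$ rounds, we need $wH\gtrsim K/\Delta^2$. The tests change the other players' average losses by $\kappa w$, which should not exceed $\Delta$. Together these give $\Delta\approx(\kappa K/H)^{1/3}$.

**Parameters.** By padding with zero losses, assume that $T$ is a power of two. Also assume $T\ge2nK$, since otherwise the claimed bound is trivial. With the convention $1/0=\infty$, set

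$$L=\Big\lceil20\log\frac T\delta\Big\rceil,\qquad w_h=\min\Big\{\frac1{4nL},\Big(\frac{K}{\kappa^2n^22^h}\Big)^{1/3}\Big\},$$

$$b_h=\kappa nw_h,\qquad \rho(H)=(\kappa nK)^{1/3}H^{2/3}.$$

We write $w_J=w_h$ when $J$ has level $h$.

In each round, the public randomness gives every player an independent *label*. It equals $h\in\{0,\dots,\log_2T\}$ with probability $w_h$ and equals $-1$ otherwise. Let $\sigma_t$ be the player's own label and $s_t$ the largest label among its opponents. Define

$$\nu_h=\mathbb P(s_t=h),\qquad \pi_h=\mathbb P(s_t<h),\qquad \tau_h=2\kappa(1-\pi_h).$$

We have $L\ge42$, and there are at most $L/10$ levels. Hence all $n$ labels equal $-1$ with probability at least $3/4$. Since $w_h$ is nonincreasing in $h$, we also have

$$\sum_hb_h\le\tfrac14,\qquad\tau_h\le\tfrac12,\qquad b_h2^h\le\rho(2^h),\qquad\tau_h2^h\le L\rho(2^h).\tag{1}$$

Each player runs its own sequence of epochs. A dyadic interval is *live* in round $t$ if it contains $t$ and began in the current epoch. It is *complete* if it lies inside a single epoch.

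---

**Algorithm 1: EXP3.S with sealed tests**

The first epoch has rate $\eta=1/\sqrt{KT}$. At the start of each epoch, set $C=0$, and let $\tilde q_t$ and all anchors $\bar q^h$ be uniform. Within the epoch, write $\Lambda=\eta KTL^2$ and $\lambda_I=1/(16\max\{1/\eta,\rho(|I|)\})$.

For $t=1,\dots,T$:

1. For each dyadic $J$ starting at $t$, draw $U_J\sim\mathrm{Unif}(0,1)$ and set $\beta_J=\eta/(U_J+|J|/T)$. Initialize a distribution on $\{0\}\cup[K]$ by $x_{t,J}(0)=\frac T{T+1}$ and $x_{t,J}(a)=\frac1{K(T+1)}$. Set $W^h_{J,a}=1$ for all $a\in[K]$ and all levels $h$ with $2^h\le|J|$.
2. For each $h$ such that a level-$h$ interval starts at $t$, set $\bar q^h(a)\propto\sum_{I\text{ live},\,|I|\ge2^h}\lambda_IW^h_{I,a}$.
3. Set $q_t(a)=(1-\eta K)\tilde q_t(a)+\eta$ and read the labels. If a live interval $J$ has level $\sigma_t$, draw $k_t\sim x_{t,J}$. Otherwise set $k_t=0$.
4. Play $a_t=k_t$ if $k_t\neq0$, and $a_t\sim q_t$ otherwise. Observe $o_t$.
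5. Update $\tilde q_t$ by (2), the weights $W$ by (3), and the live subroutines by (4).
6. For each live $J$ ending at $t$, add its total credit $\sum_{t'\in J}Z_{t',J}$, defined in (5), to $C$.
7. If $C\ge4\Lambda$, discard all live intervals and start a new epoch in the next round with rate $2\eta$.

---

**Algorithm walkthrough.** For an event $E$ determined by the labels of a round, let $\chi\{E\}=\mathbb 1\{E\}/\mathbb P(E)$. For $h\ge-1$, define

$$\hat\ell^h_t(a)=\chi\{\sigma_t=-1,\ s_t=h\}\,\frac{o_t\mathbb 1\{a_t=a\}}{q_t(a)}.$$

*The main learner* uses feedback directly only from rounds in which every label is $-1$. For each level $h\ge0$, it adds the virtual loss $v^h_t(a)=b_h\,\mathrm{sgn}(q_t(a)-\bar q^h(a))$. With $v_t=\sum_hv_t^h$, it sets

$$f_t=\hat\ell_t^{-1}+v_t-\frac{2\eta}{q_t},\qquad
\tilde q_{t+1}(a)=\Big(1-\frac1T\Big)\frac{\tilde q_t(a)e^{-\eta f_t(a)}}{\sum_{a'}\tilde q_t(a')e^{-\eta f_t(a')}}+\frac1{KT}.\tag{2}$$

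Throughout, the superscript $-1$ on a loss vector refers to the label.

*The anchors* track the error made by the virtual losses. Let $\hat c^h_t=\nu_h(\hat\ell^h_t-\hat\ell_t^{-1})$ and $\hat r_t^h(a)=\langle q_t-e_a,\hat c_t^h-v_t^h\rangle$. For every live $I$ with $|I|\ge2^h$,

$$W^h_{I,a}\leftarrow W^h_{I,a}\exp\Big(\lambda_I\hat r^h_t(a)-\lambda_I^2\Big[\frac{4\nu_h}{q_t(a)}+32\,b_h^22^h\Big]\Big).\tag{3}$$

These weights change in every round, but the anchor $\bar q^h$ reads them only when a level-$h$ interval begins.

*The subroutine* on a live interval $J$ of level $h$ chooses between following $q_t$, which is option $0$, and playing a fixed action. It uses

$$y_{t,J}(0)=\chi\{\sigma_t=-1,\ s_t<h\}\,o_t,\qquad
\tilde y_{t,J}(a)=\frac{o_t\mathbb 1\{\sigma_t=h,\ s_t<h,\ k_t=a\}}{\pi_hw_hx_{t,J}(a)+\beta_J},$$

$$y_{t,J}(a)=\tau_h+\tilde y_{t,J}(a)\ \text{ for }a\in[K],\qquad x_{t+1,J}(k)\propto x_{t,J}(k)e^{-\beta_Jy_{t,J}(k)}.\tag{4}$$

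The margin $\tau_h$ covers the rounds that the subroutine is not allowed to see. Its credit in round $t$ is

$$Z_{t,J}=w_h\big(1-x_{t,J}(0)\big)\big(y_{t,J}(0)-\tau_h\big)-\frac{o_t}{\pi_h}\mathbb 1\{\sigma_t=h,\ s_t<h,\ k_t\ne0\}.\tag{5}$$

Credit enters $C$ only when $J$ ends. Otherwise the time of a restart could reveal the outcome of a test that is still sealed.

**Theorem 3.1.** *Suppose that all $n$ players run Algorithm 1 in a game with coupling at most $\kappa$. With probability at least $1-\delta$, for every player $i$ and every $S\in\{0,\dots,T-1\}$,*

$$\mathrm{Reg}^i_S=\tilde O\Big(\sqrt{n(S+1)KT}+\big(\kappa nK(S+1)\big)^{1/3}T^{2/3}\Big).$$

A single learner can simulate a dummy opponent and take $\kappa=0$. This recovers the rate of [Zha26] up to logarithmic factors.

**Proof overview.** The regret is bounded by the main learner's regret on a dyadic partition, minus the total credit. The anchors bound the main learner's regret on every interval, including the sealed rounds. Sealing then lets us compare credit with a weighted sum of squared advantages, which is therefore $\tilde O(KT)$ in each epoch. Cauchy–Schwarz turns this into a bound for every partition at once. Finally, the credit pays for the increases in $\eta$.

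## 4 Proof of Theorem 3.1

Fix a player. Let $\mathbb E_t$ condition on the history of all players before round $t$ and on the variables $U_J$ drawn at its start. Under this conditioning, the player's own label and draws are independent of those of its opponents. Define

$$\ell_t(a)=\mathbb E_t[G_t(a,a_t^{-i})].$$

Let $\ell_t^h(a)$ and $\ell_t^{<h}(a)$ be the same expectation given $s_t=h$ and given $s_t<h$, respectively. Then $\mathbb E_t\hat\ell^h_t=\ell^h_t$.

Since $Z_{t,J}\le\frac43w_J$, we always have $C\le T$. A restart therefore requires $4\eta KL^2\le1$. Hence every rate satisfies $1/\sqrt{KT}\le\eta\le1/(2K)$, and there are at most $L$ epochs.

Each high-probability claim below is an application of Lemma A.1, Ville's inequality or Azuma's inequality, and fails with probability at most $e^{-L}$. We apply it conditionally on the start of the relevant epoch or interval, to sums stopped at the end of the epoch. Over all players, epochs, levels, intervals and actions there are at most $T^{10}$ applications. We work on the event that all of them hold, which has probability at least $1-\delta$.

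**Step 1: separate the main learner from the credit.** Define $d^h_t(a)=\langle q_t-e_a,\ell_t^{<h}\rangle-\tau_h$. The coupling bound gives $\|\ell_t-\ell_t^{<h}\|_\infty\le\kappa(1-\pi_h)$, so

$$d_t^h(a)\le\langle q_t-e_a,\ell_t\rangle\le d^h_t(a)+2\tau_h.\tag{6}$$

The conditional law of $a_t$ is $q_t+\sum_{J\text{ live}}w_J\sum_{a}x_{t,J}(a)(e_a-q_t)$. For $J$ of level $h$, (5) gives $\mathbb E_tZ_{t,J}=w_J\sum_ax_{t,J}(a)d_t^h(a)$. Let $Z_t=\sum_{J\text{ live}}Z_{t,J}$, which lies in $[-2,2]$. By (6),

$$\mathbb E_t[o_t+Z_t]\le\langle q_t,\ell_t\rangle.$$

Now take any $u\in\mathcal U_S$. Cut $[T]$ at the switches of $u$ and at the restarts, and split each piece into dyadic intervals. This gives a partition $\mathcal D$ into at most $(S+L)L$ complete intervals, with $u$ equal to a constant $u_J$ on each $J\in\mathcal D$.

Apply Azuma's inequality to $\sum_t(o_t+Z_t)$, and to $\sum_{t\in J}G_t(a,a_t^{-i})$ for every dyadic $J$ and every $a$. With $A_J(a)=\sum_{t\in J}\langle q_t-e_a,\ell_t\rangle$, we obtain, for all $u$ simultaneously,

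$$\sum_t\big(o_t-G_t(u_t,a_t^{-i})\big)\le\sum_{J\in\mathcal D}A_J(u_J)-\sum_tZ_t+O\big(\sqrt{|\mathcal D|TL}\big).\tag{7}$$

**Step 2: control the main learner on every interval.** Let $c_t^h=\nu_h(\ell_t^h-\ell_t^{-1})$ be the effect of the opponents' level-$h$ tests. Then $\ell_t=\ell_t^{-1}+\sum_{h\ge0}c_t^h$ and $\|c_t^h\|_\infty\le b_h$. Put

$$r_t^h(a)=\langle q_t-e_a,c_t^h-v_t^h\rangle,\qquad Q_I(a)=\sum_{t\in I}\frac1{q_t(a)}.$$

Thus $\mathbb E_t\hat r^h_t=r^h_t$ and $|r_t^h(a)|\le4b_h$. The first lemma is a standard fixed-share bound, proved in Appendix A.2.

**Lemma 4.1.** *For every complete $I$ in an epoch of rate $\eta$, and every $a$,*

$$\sum_{t\in I}\langle q_t-e_a,\ell_t^{-1}+v_t\rangle\le\frac{5L}\eta+30\eta K|I|-\eta Q_I(a).$$

The second lemma shows that the virtual losses are an adequate substitute for the sealed ones.

**Lemma 4.2.** *For every complete $I$ in an epoch of rate $\eta$, every level $h$, and every $a$,*

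$$\sum_{t\in I}r^h_t(a)\le50L\Big(\frac1\eta+\rho(|I|)\Big)+\eta\nu_hQ_I(a).$$

*Proof.* If $2^h>|I|$, the sum is at most $4b_h|I|\le4\rho(|I|)$ by (1). It remains to treat $|I|\ge2^h$.

We first bound the estimation noise. Write

$$\xi_t=\langle q_t-e_a,\hat c_t^h\rangle=\zeta_to_t\Big(1-\frac{\mathbb 1\{a_t=a\}}{q_t(a)}\Big),$$

where $\zeta_t=\nu_h\big(\chi\{\sigma_t=-1,s_t=h\}-\chi\{\sigma_t=-1,s_t=-1\}\big)$. We have $|\zeta_t|\le\frac43$ and $\mathbb E\zeta_t^2\le\frac43(\nu_h+\nu_h^2)\le2\nu_h$. When $\zeta_t\neq0$, the action is drawn from $q_t$. Hence $|\xi_t|\le2/\eta$ and $\mathbb E_t\xi_t^2\le2\nu_h/q_t(a)$. Since $\hat r_t^h(a)-r_t^h(a)=\xi_t-\mathbb E_t\xi_t$, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives

$$\mathbb E_t\exp\big(\theta(\hat r_t^h(a)-r_t^h(a))\big)\le\exp\big(2\theta^2\nu_h/q_t(a)\big)\qquad\text{for }|\theta|\le\eta/2.\tag{8}$$

Next consider a level-$h$ interval $J$ that starts in the epoch. Let $k\le2^h$ be the number of its rounds in the epoch, and let $R(a)$ be the sum of $r_t^h(a)$ over those rounds. Take a live $I\supseteq J$ and write $\lambda=\lambda_I$. Over these rounds, $W^h_{I,a}$ is multiplied by $F_1F_2$, where

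$$F_1=\exp\sum_t\Big(\lambda\big(\hat r^h_t(a)-r^h_t(a)\big)-\frac{4\lambda^2\nu_h}{q_t(a)}\Big),\qquad F_2=\exp\big(\lambda R(a)-32\lambda^2b_h^22^hk\big).$$

Condition on the start of $J$. By (8) with $\theta=2\lambda$ and optional stopping, $\mathbb EF_1^2\le1$. For $z=2\lambda R(a)$ we have $|z|\le8\lambda b_hk\le\frac12$, so $F_2^2\le e^{z-z^2}\le1+z$. Therefore

$$\mathbb E[F_1F_2]\le\tfrac12\mathbb E[F_1^2+F_2^2]\le1+\lambda_I\mathbb E[R(a)].$$

The expected change of $\sum_{I,a}W^h_{I,a}$ over $J$ is thus at most $\mathbb E\sum_{I,a}\lambda_IW^h_{I,a}R(a)$. This last sum runs over live $I\supseteq J$ and uses the weights at the start of $J$. By the definition of the anchor, it is a positive multiple of

$$\sum_a\bar q^h(a)R(a)=\sum_t\langle q_t-\bar q^h,c_t^h-v_t^h\rangle\le0.$$

The inequality holds because $\langle q_t-\bar q^h,v_t^h\rangle=b_h\|q_t-\bar q^h\|_1$ and $\|c_t^h\|_\infty\le b_h$.

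Regard each weight as equal to $1$ before its interval is live and as frozen afterwards. Then $\sum_{I,a}W^h_{I,a}$ is a nonnegative supermartingale along the level-$h$ intervals of the epoch. Its initial value is at most $2KT\le e^L$, so by Ville's inequality it stays below $e^{2L}$. Taking logarithms at the end of a complete $I$ gives

$$\sum_{t\in I}\hat r^h_t(a)\le\frac{2L}{\lambda_I}+4\lambda_I\nu_hQ_I(a)+32\lambda_Ib_h^22^h|I|.$$

The last term is at most $2\rho(|I|)$, because $b_h^22^h|I|\le\rho(|I|)^2$. By (8) with $\theta=-\lambda_I$ and Lemma A.1(a), replacing $\hat r$ by $r$ adds at most $L/\lambda_I+2\lambda_I\nu_hQ_I(a)$. Substituting the value of $\lambda_I$ proves the lemma. ∎

Add Lemma 4.1 to Lemma 4.2 summed over all levels. Since $\sum_h\nu_h\le1$, the terms with $Q_I(a)$ have a nonpositive sum. Every complete $J$ therefore satisfies

$$A_J(a)\le O(L^2)\big(1/\eta+\rho(|J|)\big)+30\eta K|J|.\tag{9}$$

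**Step 3: use the sealed tests to bound the advantages.** Fix an epoch of rate $\eta$ and let $M=12L/\eta$. For a complete interval $J$ of level $h$ in this epoch, define

$$D_J=\max_a\sum_{t\in J}d_t^h(a),\qquad V_J=\min\{1,(D_J)_+/M\}.$$

If $J$ starts in the epoch but is cut short by the restart, set $D_J=V_J=0$.

The next lemma bounds the credit from below. Its proof, in Appendix A.3, adapts the argument of [Zha26] so that it uses no independence between the losses and the rates.

**Lemma 4.3.** *There are numbers $\varepsilon_J\ge0$, indexed by the intervals that start in the epoch, such that $\sum_J\varepsilon_J\le\Lambda$ and*

$$\sum_{t:\,J\text{ live}}Z_{t,J}\ge w_J\big(D_J-3L/\beta_J\big)_+-\varepsilon_J.$$

Independence enters only through the following lemma, which is the purpose of sealing.

**Lemma 4.4.** *Conditionally on the history of all players before $J$ starts, $V_J$ is independent of $U_J$.*

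*Proof.* Let $J$ have level $h$. Generate every draw of every player from its own independent uniform variable. Fix the history, all labels, and all of these variables except the $U_J$ of our player.

Define the *core* to consist of the following data, for all players:

- the current epoch's start and rate, the account $C$, and the vector $\tilde q_t$;
- the anchors of all levels;
- the weights $W^{h'}$ with $h'<h$;
- the subroutines of levels below $h$, with their accumulated credit.

We show by induction that the core used in each round of $J$ does not depend on $U_J$. This is clear for the first round.

Suppose that all labels in a round are below $h$. Then all actions, and hence all observations, are determined by the core and the fixed variables.

Suppose instead that some label is at least $h$. Then every player has $\sigma_t\ge h$ or $s_t\ge h$. So $\hat\ell_t^{h'}=0$ for $-1\le h'<h$, and every subroutine of level below $h$ has $y(0)=0$ and $\tilde y=0$. The indicator in its credit (5) also vanishes. The updates of the core then ignore the observations.

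In both cases, the other subroutines and weights can affect the core only when credit of level at least $h$ is added to $C$, or when an anchor of level at least $h$ is recomputed. Neither happens between two rounds of $J$. A restart of any player is decided by the core and resets that player's state to values determined by the core. This completes the induction.

Finally, given $s_t<h$, the opponents' actions are drawn from distributions in the core. So the core determines $\ell_t^{<h}$. It also determines $q_t$ and whether $J$ is complete. Hence $V_J$ does not depend on $U_J$. ∎

**Lemma 4.5.** *In every epoch, $\sum_Jw_J(MV_J)^2=O(KTL^3)$.*

*Proof.* Let $V'_J=V_J\mathbb 1\{U_J\le V_J\}$. By Lemma 4.4, $V_J'$ and $V_J^2$ have the same conditional mean given the history before $J$. Apply Lemma A.1(b) and (c) along the intervals of one level. This gives $\sum V_J^2\le4\sum V'_J+5L$ for that level. Weighting the levels by $w_h$ yields

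$$\sum_Jw_JV_J^2\le4\sum_Jw_JV_J'+5L.$$

If $\max\{U_J,|J|/T\}\le V_J$, then $3L/\beta_J\le MV_J/2$ and $D_J\ge MV_J$. So in all cases

$$V_J'\le\frac2M\big(D_J-3L/\beta_J\big)_++\frac{|J|}T.$$

The intervals that end before the last round of the epoch have total credit below $4\Lambda$. By Lemma 4.3, they contribute at most $10\Lambda/M+1$ to $\sum_Jw_JV_J'$. At most one other interval remains on each level, and these contribute at most $1$ in total. Therefore

$$M^2\sum_Jw_JV_J^2=O(M\Lambda+M^2L)=O(KTL^3),$$

where we used $1/\eta^2\le KT$. ∎

**Step 4: sum over the partition and the epochs.** Let $J\in\mathcal D$, and let $\eta$ and $M$ be the values in its epoch. If $V_J<1$, then (6) and (1) give $A_J(u_J)\le MV_J+2L\rho(|J|)$. If $V_J=1$, we use (9). In both cases

$$A_J(u_J)\le O(L)\,MV_J+O(L^2)\rho(|J|)+30\eta K|J|.\tag{10}$$

Let $\Lambda_1,\dots,\Lambda_N$ be the values of $\Lambda$ in the successive epochs. The last term of (10) sums to at most $\Lambda_j$ over epoch $j$. By Lemma 4.3 and the restart rule, $\sum_tZ_t$ is at least $3\Lambda_j$ over each epoch $j<N$, and at least $-\Lambda_N$ over the last epoch. Since $\Lambda_j$ doubles, these terms together contribute to (7) at most

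$$2\Lambda_N-2\sum_{j<N}\Lambda_j=2\Lambda_1=2L^2\sqrt{KT}.$$

For the first term of (10), apply Cauchy–Schwarz and Lemma 4.5 over at most $L$ epochs:

$$\sum_{J\in\mathcal D}MV_J=O(L^2)\Big(KT\sum_{J\in\mathcal D}\frac1{w_J}\Big)^{1/2}.$$

The lengths of the intervals in $\mathcal D$ sum to $T$. By concavity,

$$\sum_{J\in\mathcal D}\frac1{w_J}\le4nL|\mathcal D|+\Big(\frac{\kappa^2n^2|\mathcal D|^2T}K\Big)^{1/3},\qquad\sum_{J\in\mathcal D}\rho(|J|)\le(\kappa nK|\mathcal D|)^{1/3}T^{2/3}.$$

The right side of (7) is therefore $\tilde O\big(\sqrt{n|\mathcal D|KT}+(\kappa nK|\mathcal D|)^{1/3}T^{2/3}\big)$. Since $|\mathcal D|\le(S+L)L$, Theorem 3.1 follows. ∎

## 5 Lower Bound

In this section a *protocol* is any randomized rule that chooses the joint action from all past actions and all past observations of all players. Let $R_S$ be the supremum of $\mathbb E[\mathrm{Reg}_S^i]$ over all players and all games with coupling at most $\kappa$.

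**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n,K\ge2$, $\kappa\in[0,1]$, $B>0$ and $1\le S\le T/K$. Every protocol with $R_0\le B$ has*

$$R_S\ge c\Big(\sqrt{SKT}+\min\big\{SKT/B,\ (\kappa KS)^{1/3}T^{2/3}\big\}\Big).$$

*For $n=2$ and $\kappa=1$, this holds even if only zero-sum games are considered.*

In the construction, the first player may have a slightly profitable action that is costly to find. The second player has a response that removes this profit, and the response becomes worthwhile as soon as the first player searches seriously. The first player then cannot recover the cost of searching. The tension resembles the Grossman–Stiglitz paradox of costly information [GS80].

*Proof.* **Step 1: construct the game.** Use $S$ blocks of length $H=\lfloor T/S\rfloor\ge K$, and put $T'=SH\ge T/2$. All losses after round $T'$ are zero. Players other than the first two have zero loss and no influence. For an integer $m\in[K,H]$, let

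$$\gamma=m/H,\qquad\Delta=\sqrt{10^{-7}K/m}.$$

For each block, independently draw $z$ uniformly from $[K]$. Action $1$ of the first player is *safe*, with $X_t(1)=0$. The other actions are *risky*. Given $z$, their payoffs $X_t(a)\in\{\pm\frac12\}$ are independent, with mean $\Delta$ if $a=z$ and mean $-3\Delta$ otherwise.

One action of the second player is to *respond* ($y=1$), and all its other actions *pass* ($y=0$). Set $\psi(a,0)=0$, $\psi(1,1)=\gamma$, and $\psi(a,1)=-1$ for $a\ge2$. The losses are

$$G_t^1(a,y)=\tfrac12-\tfrac13\big(X_t(a)+\kappa\psi(a,y)\big),\qquad G_t^2(a,y)=\tfrac12+\tfrac13\kappa\psi(a,y).$$

The game is drawn before play and has coupling at most $\kappa$. Replacing $G_t^2$ by $1-G_t^1$ changes neither the regrets nor the protocol's information, which gives the zero-sum claim.

**Step 2: bound the profit from searching.** Let $N$ be the number of risky plays in a block. Define

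$$\Gamma=\mathbb E\sum_{t\le T'}X_t(a_t),\qquad P=\mathbb E\sum_{t\le T'}y_t,\qquad F=\sum_{\text{blocks}}\mathbb E(N-m)_+.$$

Fix a block and the history before it. Stop at the $m$-th risky play or at the end of the block, whichever comes first. Let $N_a$ count the plays of the risky action $a$ until then, and put $N_1=0$ and $N'=\sum_aN_a\le m$. Let $\mathbb P_a$ be the law of the stopped interaction given $z=a$.

The divergence between the two payoff distributions is at most $16\Delta^2/(\frac14-\Delta^2)\le72\Delta^2$. By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_a)\le72\Delta^2\,\mathbb E_{\mathbb P_1}N_a$. Pinsker's and Jensen's inequalities then give

$$\frac1K\sum_a\mathrm{TV}(\mathbb P_1,\mathbb P_a)\le6\Delta\sqrt{m/K}\le\frac1{400}.$$

The variable $4N_a-2N'$ lies in $[-2m,2m]$, and its average over $a\in[K]$ is nonpositive. Changing the measure from $\mathbb P_1$ to $\mathbb P_a$ thus gives $\mathbb E[4N_z-2N']\le m/100$.

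The risky plays up to the stopping time earn $\Delta\,\mathbb E[4N_z-3N']\le\Delta m/100$ in expectation. Each later risky play earns at most $\Delta$ in expectation. Since $Sm=\gamma T'$,

$$\Gamma\le\Delta(\gamma T'/100+F).\tag{11}$$

**Step 3: apply three pairs of comparators.** If the two players are compared with sequences $u$ and $y'$, then three times the sum of their regrets equals

$$\sum_{t\le T'}\big(X_t(u_t)-X_t(a_t)\big)+\kappa\sum_{t\le T'}\big(\psi(u_t,y_t)-\psi(a_t,y'_t)\big).$$

Always playing safe and always passing gives

$$6R_0\ge\kappa\gamma P-\Gamma.\tag{12}$$

Next, let $u$ be always safe, and let $y'$ respond exactly in the blocks with $N>m$. In such a block, $-\sum_t\psi(a_t,1)=N-\gamma(H-N)\ge N-m$. Hence

$$6R_S\ge\kappa F-\Gamma.\tag{13}$$

Finally, let $u$ play $z$ in each block, and let $y'$ always pass. Since $\mathbb P(z\ne1)\ge\frac12$,

$$6R_S\ge\Delta T'/2-\kappa P-\Gamma.\tag{14}$$

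**Step 4: choose $m$.** First run the construction with $\kappa$ replaced by $0$ and with $m=H$. Then $F=0$, so (11) and (14) give $R_S=\Omega(\sqrt{SKT})$. This proves the theorem when $\kappa=0$.

For $\kappa>0$, set

$$m=\Big\lceil\max\Big\{K^{1/3}(H/\kappa)^{2/3},\ \frac{10^{10}B^2}{KS^2}\Big\}\Big\rceil\ge K.$$

The minimum in the theorem is $\Theta(T\sqrt{K/m})$. If $m>H$, it is $O(\sqrt{SKT})$ and we are done.

Otherwise use the construction with this $m$. The first term in the maximum ensures $\Delta\le\kappa\gamma/100$. Suppose that $R_S\le\Delta T'/60$. By (11) and (13),

$$(\kappa-\Delta)F\le0.11\,\Delta T'\le0.0011\,\kappa\gamma T'.$$

So $F\le\gamma T'/100$, and (11) gives $\Gamma\le\gamma\Delta T'/50$. Then (14) gives $\kappa P\ge\Delta T'/3$, and (12) gives

$$R_0\ge\frac{\gamma\Delta T'}{20}=\frac{S\sqrt{10^{-7}Km}}{20}>B.$$

This is a contradiction. Hence $R_S>\Delta T'/60=\Omega(T\sqrt{K/m})$. ∎

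**Corollary 5.2.** *Fix the number of players $n\ge2$.*

*(a) For general games, the guarantee $R_S=\tilde O\big((K(S+1))^\alpha T^{1-\alpha}\big)$ for all $S\le T/K$ is achievable if and only if $\alpha\le1/3$.*

*(b) The guarantee $R_S=\tilde O(\sqrt{(S+1)KT})$ for all $S$ is achievable if $\kappa\le\sqrt{K/T}$. It is not achievable if $\kappa\ge T^\epsilon\sqrt{K/T}$ for a constant $\epsilon>0$.*

*Proof.* Both positive claims follow from Theorem 3.1 with $\delta=1/T$.

For (a), suppose $\alpha>1/3$, and take $K=2$, $B=\tilde O(T^{1-\alpha})$ and $S=\lceil T^{2/3}\rceil$. Theorem 5.1 gives $R_S=\Omega(T^{8/9})$, which exceeds $\tilde O(T^{1-\alpha/3})$.

For (b), write $\kappa=x\sqrt{K/T}$, and take $B=\tilde O(\sqrt{KT})$ and $S=\lfloor\sqrt x\rfloor$. Theorem 5.1 gives $R_S=\tilde\Omega(S\sqrt{KT})$. This exceeds the guarantee by a factor $\tilde\Omega(x^{1/4})$. ∎

The obstruction does not rely on a polynomial static guarantee. If $R_0=o(T)$ and $S=\lfloor\theta T\rfloor$ for a fixed $\theta\in(0,1/K]$, Theorem 5.1 already forces average regret $\Omega((\kappa K\theta)^{1/3})$ for large $T$. Players who give up vanishing static regret and tune for $\theta$ can obtain $\tilde O(\sqrt{K\theta})$.

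## 6 Conclusion

When bandit learners play each other and the number of switches is unknown, the optimal exponent for switching regret is $1/3$. The loss relative to a single learner cannot be avoided by coordination, and a public random seed is enough to attain this exponent.

Three questions remain open. Our algorithm has static regret of order $T^{2/3}$ when $\kappa=1$, and we do not know whether Theorem 5.1 is tight when $B=\tilde O(\sqrt{KT})$. We also do not know whether the public seed can be removed, or whether the dependence on $n$ is necessary.

## Appendix A: Omitted Details in Section 4

### A.1 Concentration Inequalities

**Lemma A.1.** *Let $(\xi_k)$ be an adapted sequence, and let $\mathbb E_k$ denote expectation given the past. Each statement below holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.*

*(a) If $\mathbb E_ke^{\xi_k}\le e^{\mu_k}$ for predictable $\mu_k$, then $\sum\xi_k\le\sum\mu_k+L$.*

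*(b) If $\xi_k\in[0,1]$, then $\sum\xi_k\le2\sum\mathbb E_k\xi_k+L$.*

*(c) If $\xi_k\in[0,1]$, then $\sum\mathbb E_k\xi_k\le2\sum\xi_k+2L$.*

*(d) If $\theta>0$ and $\theta\xi_k\le1$, then $\sum(\xi_k-\mathbb E_k\xi_k)\le\theta\sum\mathbb E_k\xi_k^2+L/\theta$.*

*Proof.* Part (a) is Ville's inequality for the supermartingale $\exp\sum(\xi_k-\mu_k)$. Parts (b) and (c) follow from (a) using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Part (d) follows using $e^z\le1+z+z^2$ for $z\le1$. ∎

### A.2 Proof of Lemma 4.1

Write $\hat\ell_t=\hat\ell_t^{-1}$. We use the bounds $\eta\le\frac14$, $q_t\ge\eta$, $\tilde q_t\le2q_t$ and $\|f_t-\hat\ell_t\|_\infty\le3$. Both $\hat\ell_t(a)$ and $\mathbb E_t\hat\ell_t(a)^2$ are at most $4/(3q_t(a))$.

Since $\eta f_t\ge-1$, update (2) gives

$$\eta\langle\tilde q_t-e_a,f_t\rangle\le\log\frac{\tilde q_{t+1}(a)}{\tilde q_t(a)}+\log\frac T{T-1}+\eta^2\langle\tilde q_t,f_t^2\rangle,$$

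where $\tilde q_{t+1}$ is taken before any reset. Summed over $I$, the logarithms total at most $\log(KT)+2\le L$.

We have $f_t^2\le2\hat\ell_t^2+18$. The variable $\eta\langle\tilde q_t,\hat\ell_t^2\rangle$ lies in $[0,4]$ and has conditional mean at most $3\eta K$. By Lemma A.1(b), its sum over $I$ is at most $6\eta K|I|+4L$. Hence

$$\sum_{t\in I}\langle\tilde q_t-e_a,f_t\rangle\le\frac{3L}\eta+21\eta K|I|.$$

Next apply Lemma A.1(d) with $\theta=\eta/2$ to $\xi_t=\langle e_a-\tilde q_t,\hat\ell_t\rangle$, for which $\mathbb E_t\xi_t^2\le2/q_t(a)+8$. This gives

$$\sum_{t\in I}\langle\tilde q_t-e_a,\ell_t^{-1}-\hat\ell_t\rangle\le\eta Q_I(a)+2\eta K|I|+\frac{2L}\eta.$$

Finally, in each round,

$$\Big\langle\tilde q_t-e_a,\frac{2\eta}{q_t}\Big\rangle\le4\eta K-\frac{2\eta}{q_t(a)},\qquad\langle q_t-\tilde q_t,\ell_t^{-1}+v_t\rangle\le2\eta K.$$

Summing these two inequalities over $I$ and adding the previous two displays proves the lemma. ∎

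### A.3 Proof of Lemma 4.3

Fix an interval $J$ of level $h$ that starts in the epoch. We drop the indices $J$ and $h$, and all sums run over the rounds in which $J$ is live.

Let $Y_t=\beta\sum_a\tilde y_t(a)$. Then $Y_t\in[0,1]$ and $\mathbb E_tY_t\le\beta K$. By (4) and (5),

$$Z_{t,J}=w\big(y_t(0)-\langle x_t,y_t\rangle\big)-Y_t/\pi.$$

The losses $y_t$ are nonnegative. So, with initial distribution $x^{\mathrm{in}}$, exponential weights satisfies for every $k\in\{0\}\cup[K]$

$$\sum_t\big(\langle x_t,y_t\rangle-y_t(k)\big)\le\frac1\beta\log\frac1{x^{\mathrm{in}}(k)}+\frac\beta2\sum_t\langle x_t,y_t^2\rangle.$$

We have $y_t(0)\le\frac43$, $\tau\le\frac12$ and $wx_t(a)\tilde y_t(a)\le1/\pi$. Therefore $\frac{w\beta}2\langle x_t,y_t^2\rangle\le w\beta+Y_t/\pi$. Since $2/\pi\le3$,

$$\sum_tZ_{t,J}\ge w\Big[\sum_t\big(y_t(0)-y_t(k)\big)-\frac1\beta\log\frac1{x^{\mathrm{in}}(k)}\Big]-w\beta|J|-3\sum_tY_t.\tag{15}$$

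For $k=0$, the bracket is at least $-2/(\eta T)$, because $\beta\ge\eta/2$.

Now let $J$ be complete, and let $k=a$ attain the maximum in $D_J$. The logarithm in (15) is at most $L$. Lemma A.1(d), applied to $-y_t(0)$ with $\theta=\beta$, gives

$$\sum_ty_t(0)\ge\sum_t\langle q_t,\ell_t^{<h}\rangle-2\beta|J|-L/\beta.$$

For the action $a$ we follow [Neu15]. Put

$$z_t=\frac{\beta o_t\mathbb 1\{\sigma_t=h,\ s_t<h,\ k_t=a\}}{\pi wx_t(a)}.$$

Then $\beta\tilde y_t(a)\le z_t/(1+z_t)\le\log(1+z_t)$ and $\mathbb E_tz_t=\beta\ell_t^{<h}(a)$. By Lemma A.1(a),

$$\sum_t\tilde y_t(a)\le\sum_t\ell_t^{<h}(a)+L/\beta.$$

The bracket in (15) is therefore at least $D_J-3L/\beta-2\beta|J|$. Since $3w\le1$, taking the better of the two choices of $k$ proves the inequality in the lemma, with

$$\varepsilon_J=\frac{2w_J}{\eta T}+\beta_J|J|+3\sum_tY_{t,J}.$$

It remains to sum the three parts of $\varepsilon_J$ over the epoch. The first parts total at most $1/\eta\le\Lambda/L^2$.

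For the second parts, order the intervals by starting time. The variable $\beta_J|J|/(\eta T)$ lies in $[0,1]$ and has conditional mean at most $\frac{|J|}T\log(1+T)$. There are at most $L/10$ levels and $\log(1+T)\le L/16$, so these means total at most $L^2/160$. By Lemma A.1(b),

$$\sum_J\beta_J|J|\le\eta T(L^2/80+L)\le\eta TL^2/16.$$

For the third parts, at most one $Y_{t,J}$ is nonzero in each round. Lemma A.1(b) thus gives

$$\sum_{t,J}Y_{t,J}\le2K\sum_J\beta_J|J|+L\le\Lambda/6.$$

Altogether $\sum_J\varepsilon_J\le\Lambda/L^2+\Lambda/16+\Lambda/2\le\Lambda$. ∎
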